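# Exact limits on the dropout bias that a working covariance can remove from expectile GEE

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian responses, generalized estimating equations (GEE) with the true correlation stay unbiased when dropout depends on past responses. We determine how much of this property extends to the generalized expectile estimating equations (GEEE) of Barry, Oualkacha and Charpentier, in the model with one parameter per visit and expectile level. We assume finite variances, positive marginal densities on intervals and nonsingular score covariances.

If the responses have a joint density, non-diagonal working covariances give this protection only on a null set of levels. Every closed null set can be protected under some such law. Exchangeable responses are protected at all levels exactly when they follow a Pólya urn.

We then allow arbitrary working covariances between $q$ levels, and find the exact minimax bias under local departures from completely random dropout. For correlated Gaussian AR(1) responses and any level other than $1/2$, this bias is asymptotic to an explicit positive constant times $q^{-2}$. For positively correlated exchangeable Gaussian responses with at least three visits, no number of levels removes it. In that case the single-level GEEE is asymptotically minimax as the number of visits grows.

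**Keywords:** Expectile regression, GEE, working correlation, dropout, minimax bias, Pólya urn.

## 1 Introduction

Longitudinal studies lose subjects over time, and the decision to leave often depends on the responses already recorded. Such dropout is called missing at random (MAR). It generally biases an analysis that ignores it.

The GEE has a partial defence. Liang and Zeger (1986) noted that, for Gaussian responses and the true correlation, consistency survives MAR dropout. The working correlation then controls bias as well as variance. Lipsitz et al. (2000) studied how to estimate the correlation for this purpose, and Qu et al. (2010) replaced normality by a linear conditional mean assumption.

Barry et al. (2018) combined the GEE with the expectile regression of Newey and Powell (1987). Their GEEE carries the usual working correlations to every expectile level, and fits several levels at once. They apply it, without dropout weights, to a labor pain trial with nearly monotone missingness, and they leave missing data for future work. It is natural to hope that a better working covariance would let the GEEE inherit the defence of the GEE.

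Earlier work does not say how far this hope is justified. Inverse probability weighting (Robins et al., 1995) requires a dropout model. For quantiles, Cho et al. (2016) used working correlations under MAR dropout, and Verhasselt et al. (2021) compared several corrections by simulation. Aue et al. (2026) contrast moment and likelihood estimation for Gauss–Markov processes with dropout. We know of no earlier lower bound that covers every working covariance, for expectiles or for quantiles.

Our contributions are:

1. An identity showing that protection on a set of levels of positive measure forces the working regression coefficients to be probabilities of ties, up to a change of scale. It characterizes the protected exchangeable laws and reversible chains (Theorem 1).
2. A construction showing that the resulting null-set bound is sharp (Theorem 2).
3. The local minimax bias over all working covariances, including estimated ones that link different levels, and an estimator attaining it (Theorem 3).
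4. The limit of this bias as levels are added, its sharp $q^{-2}$ constant for smooth additive dependence, and a solution of the Gaussian case (Theorems 4 and 5).

Several tools are borrowed. The influence function in Theorem 3 has the augmented weighting form of Robins et al. (1995). Local worst-case bias is used as in Copas and Eguchi (2001) and Andrews et al. (2020). The kink that an atom produces in the expected expectile score appears in Holzmann and Klar (2016). The one-dimensional approximation constant in Theorem 4 is classical for free-knot splines (Barrow and Smith, 1978).

Section 2 defines the model and the estimators. Section 3 states the general results, Section 4 applies them to Gaussian responses, and Section 5 concludes. Proofs are in the supplementary material that follows the references.

## 2 Models and Methods

**Notations.** The subscript $[d]$ keeps the entries of a vector, or the rows and columns of a matrix, that belong to the first $d$ visits. We write $u_+=\max(u,0)$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ between random variables are those of $L^2$. The standard normal density is $\varphi$.

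### 2.1 Expectiles and expectile scores

Subjects are independent copies of $\boldsymbol Y=(Y_1,\dots,Y_m)^{\mathsf T}$, with $m\ge2$. Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. The following condition holds throughout.

**A1.** Each $Y_t$ has finite variance, and a density that is positive on an open interval $I_t$ and zero outside it.

For $\tau\in(0,1)$, put $\psi_\tau(u)=|\tau-\mathbb 1(u\le0)|$ and

$$g_\tau(u)=\psi_\tau(u)u=(1-\tau)u+(2\tau-1)u_+ .$$

The expectile $\mu_t(\tau)$ solves $\mathbb E g_\tau(Y_t-\mu)=0$. The score and its slope are

$$G_{t\tau}=g_\tau\{Y_t-\mu_t(\tau)\},\qquad c_{t\tau}=\mathbb E\psi_\tau\{Y_t-\mu_t(\tau)\}.$$

By the implicit function theorem, $\mu_t$ is a $C^1$ bijection from $(0,1)$ onto $I_t$, with $\mu_t'(\tau)=\mathbb E|Y_t-\mu_t(\tau)|/c_{t\tau}>0$. We call $U_t=\mu_t^{-1}(Y_t)$ the *expectile rank* of $Y_t$. Its law is equivalent to Lebesgue measure on $(0,1)$.

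### 2.2 GEEE for longitudinal data with dropout

Let $D\in\{1,\dots,m\}$ be the last observed visit, and let $O_t=\mathbb 1(D\ge t)$. Dropout is MAR if

$$P(D>t\mid D\ge t,\boldsymbol Y)=\lambda_t(Y_1,\dots,Y_t),\qquad t<m.$$

It is completely at random (MCAR) if the $\lambda_t$ are constants.

We give each visit its own expectile parameter. Let $\boldsymbol G_\tau=(G_{1\tau},\dots,G_{m\tau})^{\mathsf T}$, and let $\boldsymbol V$ be a positive definite working covariance. At the true parameter, a subject contributes to the GEEE the vector $\boldsymbol V_{[D]}^{-1}\boldsymbol G_{\tau,[D]}$, padded with zeros to length $m$.

We say that $\boldsymbol V$ *protects* the level $\tau$ if this vector has mean zero under every MAR mechanism. A fixed design matrix only premultiplies the vector, so protection carries over to every correctly specified fixed design.

Write $\boldsymbol V^{-1}=\boldsymbol T^{\mathsf T}\boldsymbol\Lambda^{-1}\boldsymbol T$, where $\boldsymbol\Lambda$ is diagonal and $\boldsymbol T$ is unit lower triangular with entries $-a_{ts}$ below the diagonal. The leading blocks factor in the same way. Hence the contribution is $\boldsymbol T^{\mathsf T}\boldsymbol\Lambda^{-1}$ times the vector with entries $O_t(G_{t\tau}-\sum_{s<t}a_{ts}G_{s\tau})$.

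The probability $P(O_t=1\mid\boldsymbol Y)$ is $\mathcal F_{t-1}$-measurable, and it can be any such function with values in $[1/2,1]$. Protection is therefore equivalent to

$$\mathbb E(G_{t\tau}\mid\mathcal F_{t-1})=\sum_{s<t}a_{ts}G_{s\tau},\qquad t=2,\dots,m. \tag{1}$$

This is the linear conditional mean condition of Qu et al. (2010), applied to expectile scores. Let $\mathcal P$ be the set of levels protected by some $\boldsymbol V$, which may depend on the level.

### 2.3 GEEE for a sequence of expectiles

Fix a set $\mathcal S$ of $q$ levels containing a target level $\tau$. The quantity to be estimated is $\mu_m(\tau)$. Let $\boldsymbol\theta\in\mathbb R^{mq}$ list the expectile parameters, with true value $\boldsymbol\theta_0$. Stack the $mq$ scores, ordered by visit, in $\boldsymbol G(\boldsymbol\theta)$, and let $\boldsymbol\Sigma$ be the covariance of $\boldsymbol G=\boldsymbol G(\boldsymbol\theta_0)$.

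We consider all equations of the form

$$\boldsymbol S_n(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\widehat{\boldsymbol A}_{D_i}\,\boldsymbol G_{i,[D_i]}(\boldsymbol\theta)=\boldsymbol 0, \tag{2}$$

where the $mq\times dq$ matrices $\widehat{\boldsymbol A}_d$ may depend on the whole sample. A working covariance $\widehat{\boldsymbol V}$ of order $mq$ corresponds to $\widehat{\boldsymbol A}_d=\widehat{\boldsymbol V}_{[d]}^{-1}$, padded with zero rows.

Barry et al. set the working covariances between different levels to zero. Their equations then separate by level, whatever positive weights the levels receive. The class (2) also allows covariances between levels, and an unrelated matrix for each dropout pattern.

## 3 Asymptotic properties

### 3.1 Protection at a single expectile

**A2.** The covariance of $\boldsymbol G_\tau$ is nonsingular for every $\tau$.

Condition A2 is automatic when $\boldsymbol Y$ has a joint density. Let $a_{ts}(\tau)$, $s<t$, be the coefficients of the linear regression of $G_{t\tau}$ on $G_{1\tau},\dots,G_{t-1,\tau}$. These are the only coefficients that can satisfy (1).

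**Theorem 1.** *Assume A1 and A2.*

*(i) For $s<t$, almost surely on $\{U_s\in\mathcal P\}$,*

$$\mu_t'(U_s)\,P(U_t=U_s\mid\mathcal F_{t-1})=\sum_{r<t}a_{tr}(U_s)\,\mu_r'(U_s)\,\mathbb 1(U_r=U_s). \tag{3}$$

*(ii) If $\boldsymbol Y$ has a joint density, the levels protected by non-diagonal matrices form a Lebesgue null set. Moreover, $\mathcal P=(0,1)$ if and only if $Y_1,\dots,Y_m$ are independent.*

*(iii) If $\boldsymbol Y$ is exchangeable with margin $F$, then $\mathcal P=(0,1)$ if and only if, for some $\alpha\in[0,1)$ and all $t\ge2$,*

$$Y_t\mid\mathcal F_{t-1}\ \sim\ \frac{(1-\alpha)F+\alpha\sum_{s<t}\delta_{Y_s}}{1+(t-2)\alpha}. \tag{4}$$

*If $\boldsymbol Y$ is a stationary reversible Markov chain with margin $F$, then $\mathcal P=(0,1)$ if and only if its kernel is $(1-\alpha)F+\alpha\delta_x$ for some $\alpha\in[0,1)$.*

Equation (4) is the urn of Blackwell and MacQueen (1973), and the Markov kernel is the discrete autoregression of Jacobs and Lewis (1983). In both, dependence arises only from exact repetition of earlier values. Lo (1991) characterized the Dirichlet process through predictive distributions that are linear in the empirical measure. Here linearity is imposed one level at a time, and the coefficients may vary with the level.

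The null set in (ii) cannot be replaced by a finite or countable set.

**Theorem 2.** *Let $\alpha\in(0,1)$, and let $\mathcal N$ be a relatively closed null subset of $(0,1)$. There is a stationary Markov chain with uniform margins and a joint density for which the AR(1) matrix $(\alpha^{|s-t|})$ protects every level in $\mathcal N$.*

The levels protected by a given matrix form a relatively closed set. So a set of levels can be protected by one non-diagonal matrix, under some law satisfying A1 with a joint density, exactly when its closure is null.

### 3.2 Minimax bias for a sequence of expectiles

We now measure the bias that remains. Fix a baseline MCAR mechanism with constants $\lambda_t\in(0,1)$. At sample size $n$, perturb it to

$$\lambda_t\{1+n^{-1/2}h_t(Y_1,\dots,Y_t)\},\qquad h_t\text{ bounded},\qquad\sum_{t<m}\mathbb Eh_t^2\le1. \tag{5}$$

The law of $\boldsymbol Y$, and hence the target, does not change.

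**B1.** The vector $\boldsymbol Y$ has a joint density.

**B2.** Under the baseline mechanism, $\widehat{\boldsymbol A}_d$ converges in probability to a non-random $\boldsymbol A_d$, and $\boldsymbol J=\sum_dP(D=d)[\boldsymbol A_d,\boldsymbol0]$ is nonsingular.

Condition B2 holds for every estimated working covariance with a non-random positive definite limit. Define

$$Q_t=\mathbb E(G_{m\tau}\mid\mathcal F_t)/c_{m\tau},\qquad L_t=\operatorname{span}\{G_{s\tau'}:s\le t,\ \tau'\in\mathcal S\},$$

$$B(\mathcal S)^2=\sum_{t<m}\operatorname{dist}(Q_t,L_t)^2 .$$

**Theorem 3.** *Assume A1, B1 and B2. Under the baseline mechanism, (2) has a consistent sequence of roots. For any such sequence, under (5),*

$$\sqrt n\{\widehat\theta_{m\tau}-\mu_m(\tau)\}\xrightarrow{d}\mathcal N\big(b(h),\varsigma^2\big),\qquad \sup_h|b(h)|\ge B(\mathcal S),$$

*where $\varsigma^2$ does not depend on $h$. Equality holds when the working covariance converges to $\boldsymbol\Sigma$. That choice also minimizes $\varsigma^2$ within the class.*

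The bound is attainable in practice. Estimate $\boldsymbol\Sigma$ from the subjects who complete the study, using the available-case expectiles as a pilot, and take the root of (2) nearest to the pilot. When the equations separate by level, as in Barry et al., the relevant bound is $B(\{\tau\})$, however many levels are fitted.

The failure is not confined to local alternatives. Suppose $B(\mathcal S)>0$ and the matrices in (2) are non-random. The proof shows that there are fixed MAR mechanisms, arbitrarily close to the baseline, under which no sequence of roots converges to $\boldsymbol\theta_0$.

### 3.3 The effect of the number of expectiles

Let $B_q$ be the infimum of $B(\mathcal S)$ over all sets of at most $q$ levels containing $\tau$. This is the best worst-case bias when both the levels and the working covariance are chosen freely.

Let $\mathcal A_t$ be the closure in $L^2$ of the sums $\sum_{s\le t}u_s(Y_s)$ with centred, square-integrable terms. Put

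$$B_\infty^2=\sum_{t<m}\operatorname{dist}(Q_t,\mathcal A_t)^2.$$

For the rate of convergence we use two further conditions.

**C1.** $Y_t=\xi_t+\sigma_tZ_t$ with $\sigma_t>0$. The $Z_t$ share a continuous positive density $f$ on $\mathbb R$, the vector $\boldsymbol Z$ has a continuous density, and $\mathbb E|Z_1|^{4+\nu}<\infty$ for some $\nu>0$.

**C2.** For $t<m$, $Q_t=\sum_{s\le t}f_{ts}(Z_s)$, where each $f_{ts}$ has a bounded continuous second derivative.

Condition C1 describes location-scale margins. The additivity in C2 is automatic for two visits and for Markov chains, so in those cases C2 asks only for smoothness.

**Theorem 4.** *(i) Under A1 and B1, $B_q\downarrow B_\infty$ as $q\to\infty$.*

*(ii) Under C1 and C2, put $w(z)=f(z)\sum_{s\le t<m}f_{ts}''(z)^2$. Then*

$$\lim_{q\to\infty}q^2B_q=\frac1{\sqrt{720}}\Big(\int_{\mathbb R}w(z)^{1/5}\,dz\Big)^{5/2}<\infty. \tag{6}$$

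The limit (6) is positive unless every $f_{ts}$ is affine. The proof also gives a rule for choosing the levels. The corresponding expectiles of $Z_1$ should lie at equally spaced quantiles of a density approximately proportional to $w^{1/5}$.

## 4 Application to Gaussian responses

Let $\boldsymbol Y$ be Gaussian with unit variances and nonsingular correlation matrix $\boldsymbol R$. At $\tau=1/2$ we have $B_1=0$, in agreement with Liang and Zeger. We therefore take $\tau\ne1/2$.

Let $z_\tau$ be the standard normal expectile, and let $c=c_{m\tau}$. With $\mathrm{He}_k$ the Hermite polynomials, define

$$\omega_1=1,\qquad \omega_k=\frac{\{(2\tau-1)\varphi(z_\tau)\mathrm{He}_{k-2}(z_\tau)\}^2}{c^2\,k!}\quad(k\ge2),\qquad K(x)=\sum_{k\ge1}\omega_kx^k.$$

Put $\boldsymbol r_t=(R_{1m},\dots,R_{tm})^{\mathsf T}$ and $v_t=\boldsymbol r_t^{\mathsf T}\boldsymbol R_{[t]}^{-1}\boldsymbol r_t$. The symbol $\circ k$ denotes an entrywise power.

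**Theorem 5.** *(i) For every $\boldsymbol R$,*

$$B_\infty^2=\sum_{t<m}\sum_{k\ge2}\omega_k\Big\{v_t^k-(\boldsymbol r_t^{\circ k})^{\mathsf T}(\boldsymbol R_{[t]}^{\circ k})^{-1}\boldsymbol r_t^{\circ k}\Big\}. \tag{7}$$

*This vanishes if and only if, for each $t<m$, the vector $\boldsymbol R_{[t]}^{-1}\boldsymbol r_t$ has at most one nonzero entry.*

*(ii) If $R_{st}=\rho^{|s-t|}$ with $0<|\rho|<1$, then $q^2B_q$ has the positive limit (6). For $m=2$, this limit is*

$$\frac{5^{3/4}\sqrt{2\pi}}{12}\cdot\frac{|2\tau-1|\,\rho^2(1-\rho^2)^{3/4}}{c\,(1+\rho^2)^{5/4}}\,\exp\Big\{-\frac{z_\tau^2}{2(1+\rho^2)}\Big\}. \tag{8}$$

*(iii) If $\boldsymbol R$ is exchangeable with correlation $\rho\in(0,1)$, then $B_\infty>0$ for $m\ge3$. As $m\to\infty$,*

$$B_1^2\sim B_\infty^2\sim\kappa\log m,\qquad\kappa=K(1)-K(\rho)-(1-\rho)K'(\rho)>0.$$

The two standard correlation structures thus behave differently. Under AR(1) dependence, linking the levels makes the local bias arbitrarily small, at the exact rate $q^{-2}$. Under exchangeable dependence, the single-level scores are themselves exchangeable. The exchangeable GEEE of Barry et al., with a consistent correlation estimate, then attains $B_1$. As $m$ grows, no estimator in the class (2) improves on its worst-case bias to first order.

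For two visits, working independence has squared worst-case bias $K(\rho^2)$, whereas $B_1^2=K(\rho^2)-K(\rho)^2/K(1)$. At $\tau=0.9$ and $\rho=0.5$, the best single-level GEEE retains about 34% of the worst-case bias of working independence. At the mean it retains none.

## 5 Conclusion

The protection of the Gaussian GEE against MAR dropout does not pass to the GEEE. For dependent responses, protection at every expectile requires exact ties between expectile ranks. Covariances between levels recover the additive part of the dependence on the past, and nothing more.

These results have limits. The lower bounds concern the model with a separate parameter at each visit and level, and estimators of the form (2). They do not cover inverse probability weighting, likelihood methods or imputation with interactions. The minimax statements are local to MCAR, and the limits in $q$ and $m$ are taken after $n\to\infty$. We have not treated intermittent missingness, or a number of levels that grows with the sample size.

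## Supplementary material

### S1 Three facts about the scores

**Splines.** The score $G_{s\tau'}$ is a centred, continuous, piecewise linear function of $Y_s$. Its slope jumps by $2\tau'-1$ at $\mu_s(\tau')$. If $1/2\in\mathcal S$, the scores of visit $s$ span all centred linear splines with knots in $\{\mu_s(\tau'):\tau'\in\mathcal S,\ \tau'\neq1/2\}$. Indeed, subtracting multiples of the scores removes each kink and leaves a centred affine function, which is a multiple of $G_{s,1/2}$.

**Determination.** Two laws on $I_t$ with finite means coincide if they give the same integral to $g_\tau\{x-\mu_t(\tau)\}$ for every $\tau$. The level $1/2$ gives equal means. The other levels, with continuity, give equal integrals of $(x-u)_+$ for all $u\in I_t$. Differentiating in $u$ recovers the distribution function.

**Nonsingularity.** Under B1, $\boldsymbol\Sigma$ is nonsingular. The scores of one visit are linearly independent, because their kinks are distinct. A nontrivial relation among all the scores would therefore read $\sum_su_s(Y_s)=0$ almost surely, with some $u_s$ affine and nonconstant on a subinterval of $I_s$. On that subinterval $Y_s$ would be a function of the other coordinates. This contradicts B1.

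### S2 Proof of Theorem 1

**(i)** The function $\tau\mapsto g_\tau\{x-\mu_t(\tau)\}$ is locally Lipschitz, with constant at most $C(1+|x|)$. It is differentiable except where $\mu_t(\tau)=x$. There its right derivative is $-(1-\tau)\mu_t'(\tau)$ and its left derivative is $-\tau\mu_t'(\tau)$. Its derivative thus jumps by

$$(2\tau-1)\,\mu_t'(\tau)\,\mathbb 1\{x=\mu_t(\tau)\}. \tag{9}$$

The margins have no atoms, so dominated convergence shows that the covariance of $\boldsymbol G_\tau$ is differentiable in $\tau$. By A2, so are the $a_{ts}(\tau)$. Both sides of (1) are continuous in $\tau$ as elements of $L^2$. Hence $\mathcal P$ is relatively closed, and so is the set of levels protected by a given matrix.

Fix $t$. Let $P_y$ be the conditional law of $Y_t$ given the past $y=(y_1,\dots,y_{t-1})$. For almost every $y$ it has a finite mean, and we may define the continuous function

$$e_y(\tau)=\int g_\tau\{x-\mu_t(\tau)\}\,P_y(dx)-\sum_{r<t}a_{tr}(\tau)\,g_\tau\{y_r-\mu_r(\tau)\}.$$

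Apply (1) on a countable dense subset of $\mathcal P$. It follows that, for almost every $y$, $e_y$ vanishes on all of $\mathcal P$.

By (9) and dominated convergence, $e_y$ has one-sided derivatives everywhere. Their difference is

$$(2\tau-1)\Big[\mu_t'(\tau)P_y(\{\mu_t(\tau)\})-\sum_{r<t}a_{tr}(\tau)\mu_r'(\tau)\mathbb 1\{y_r=\mu_r(\tau)\}\Big]. \tag{10}$$

Suppose that $\tau\in\mathcal P$ is a limit of points of $\mathcal P$ from both sides. Then both one-sided derivatives are zero, and so is (10). All but countably many points of a subset of $\mathbb R$ are two-sided limit points of it. The variable $U_s$ almost surely avoids the exceptional points and the point $1/2$. Evaluating (10) at $\tau=U_s$ gives (3).

**(ii)** With a joint density, the expectile ranks are almost surely distinct. Then (3) gives $a_{ts}(U_s)=0$ almost surely on $\{U_s\in\mathcal P\}$. Hence all the $a_{ts}$ vanish Lebesgue-almost everywhere on $\mathcal P$. A matrix whose coefficients $a_{ts}$ all vanish is diagonal, which proves the first claim.

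If $\mathcal P=(0,1)$, continuity gives $a_{ts}\equiv0$. By the determination property, $P_y$ is the marginal law of $Y_t$ for almost every $y$, so the responses are independent. Conversely, under independence the identity matrix protects every level.

**(iii)** Suppose $\mathcal P=(0,1)$. In both cases $(Y_1,Y_2)$ has the same law as $(Y_2,Y_1)$. For any levels $\tau$ and $\tau'$, equation (1) gives

$$a_{21}(\tau)\,\mathbb E(G_{1\tau}G_{1\tau'})=\mathbb E(G_{2\tau}G_{1\tau'})=\mathbb E(G_{1\tau}G_{2\tau'})=a_{21}(\tau')\,\mathbb E(G_{1\tau}G_{1\tau'}).$$

The common factor is the covariance of two strictly increasing functions of $Y_1$, so it is positive. Thus $a_{21}$ is a constant $\alpha$. It is nonnegative by (3). It is also a correlation, so A2 gives $\alpha<1$.

In the exchangeable case, every $\boldsymbol G_\tau$ has exchangeable correlation $\alpha$. Hence $a_{ts}=\alpha/\{1+(t-2)\alpha\}$. The law $P_y$ and the law (4) then give the same integral to every score, so they coincide. In the Markov case, the same argument at $t=2$ identifies the kernel. Conversely, both laws satisfy (1) at every level, because each score integrates to zero under $F$. ∎

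### S3 Proof of Theorem 2

Let $\mu(\tau)$ be the expectile of the uniform law, and put $E=\mu(\mathcal N)\cup\{0,1\}$. This set is compact and null. Let $d(x)$ be the distance from $x$ to $E$, and let $\epsilon=(1-\alpha)/(1+\alpha)$. For $x\notin E$, define

$$k(x,y)=\frac{\mathbb 1\{|y-x|<\epsilon d(x)\}}{2\epsilon d(x)},\qquad \bar k(y)=\int_0^1k(x,y)\,dx.$$

The function $d$ is 1-Lipschitz. So $k(x,y)>0$ implies $d(y)/(1+\epsilon)<d(x)<d(y)/(1-\epsilon)$. For $y\notin E$, it follows that

$$\bar k(y)\le\frac{2\epsilon d(y)}{1-\epsilon}\cdot\frac{1+\epsilon}{2\epsilon d(y)}=\frac1\alpha ,$$

while $\bar k=0$ on $E$. Consequently

$$p(x,y)=\alpha k(x,y)+1-\alpha\bar k(y)$$

is nonnegative. It integrates to one in each variable, so it is a transition density that preserves the uniform law. Its values for $x\in E$ are immaterial.

Let $\tau\in\mathcal N$ and $\gamma(y)=g_\tau\{y-\mu(\tau)\}$. This function is affine on $(x-d(x),x+d(x))$, so $\int k(x,y)\gamma(y)\,dy=\gamma(x)$. Integrating over $x$ gives $\int\bar k\gamma=\int\gamma=0$. Therefore $\int p(x,y)\gamma(y)\,dy=\alpha\gamma(x)$. This is (1) for the AR(1) matrix. ∎

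### S4 Proof of Theorem 3

**Linearization.** We first work under the baseline mechanism. Let $\boldsymbol C$ be the diagonal matrix of the slopes $c_{t\tau'}$. We have

$$g_{\tau'}(y-\theta)-g_{\tau'}(y-\theta')=-\int_{\theta'}^{\theta}\psi_{\tau'}(y-u)\,du.$$

Apply the Glivenko–Cantelli theorem within each dropout pattern, and use continuity of the margins. Uniformly on any balls shrinking to $\boldsymbol\theta_0$, this gives

$$\boldsymbol S_n(\boldsymbol\theta)=\boldsymbol S_n(\boldsymbol\theta_0)-\{\boldsymbol{JC}+o_p(1)\}(\boldsymbol\theta-\boldsymbol\theta_0).$$

The sum of scores within each pattern is centred. Replacing $\widehat{\boldsymbol A}_d$ by $\boldsymbol A_d$ therefore changes $\boldsymbol S_n(\boldsymbol\theta_0)$ by $o_p(n^{-1/2})$.

With probability tending to one, the continuous map $\boldsymbol\theta\mapsto\boldsymbol\theta+(\boldsymbol{JC})^{-1}\boldsymbol S_n(\boldsymbol\theta)$ sends the ball of radius $n^{-1/4}$ about $\boldsymbol\theta_0$ into itself. Brouwer's theorem supplies a consistent root. By the expansion, every consistent root is asymptotically linear, with influence function $(\boldsymbol{JC})^{-1}\boldsymbol A_D\boldsymbol G_{[D]}$.

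**Form of the influence function.** Its target coordinate is $\ell_D$, for some $\ell_d\in L_d$. The definition of $\boldsymbol J$ gives

$$\sum_dP(D=d)\,\ell_d=G_{m\tau}/c_{m\tau}.$$

Put $\pi_t=P(D\ge t)$, $\ell_0=M_0=0$, and $M_t=\sum_{s\le t}\pi_s(\ell_s-\ell_{s-1})$. Then $M_t\in L_t$ and $M_m=G_{m\tau}/c_{m\tau}$. Moreover,

$$\ell_D=\sum_{t=1}^m\frac{O_t}{\pi_t}(M_t-M_{t-1})=M_m+\sum_{t<m}\Big(\frac{O_{t+1}}{\pi_{t+1}}-\frac{O_t}{\pi_t}\Big)(M_m-M_t). \tag{11}$$

**Bias.** Consider the retention probabilities $\lambda_t(1+\varepsilon h_t)$. Their likelihood ratio to the baseline is a polynomial in $\varepsilon$ with bounded coefficients, so the family is differentiable in quadratic mean. Call its score $\dot s$.

We use local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7). At $\varepsilon=n^{-1/2}$, an asymptotically linear estimator keeps its limiting normal law, except that its mean shifts by the covariance of its influence function with $\dot s$.

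Differentiating $P(O_t=1\mid\boldsymbol Y)$ in $\varepsilon$ gives $\mathbb E(O_t\dot s\mid\boldsymbol Y)=\pi_t\sum_{s<t}h_s$. So, by (11),

$$b(h)=\sum_{s<m}\mathbb E\{h_s(M_m-M_s)\}=\sum_{s<m}\mathbb E\{h_s(Q_s-M_s)\}.$$

Bounded functions are dense in $L^2$. The Cauchy–Schwarz inequality therefore gives

$$\sup_h|b(h)|^2=\sum_{s<m}\|Q_s-M_s\|^2\ge B(\mathcal S)^2. \tag{12}$$

Given $\boldsymbol Y$, the sequence $O_t/\pi_t$ is a martingale. Hence (11) also gives

$$\varsigma^2=\|M_m\|^2+\sum_{t<m}(\pi_{t+1}^{-1}-\pi_t^{-1})\,\|M_m-M_t\|^2. \tag{13}$$

**Attainment.** The variables $M_m$ and $Q_t$ have the same projection on $L_t$. Both (12) and (13) are smallest when each $M_t$ equals this projection.

Take $\boldsymbol A_d=\boldsymbol\Sigma_{[d]}^{-1}$, padded with zeros. By the block version of the factorization in Section 2.2, $\boldsymbol A_t\boldsymbol G_{[t]}-\boldsymbol A_{t-1}\boldsymbol G_{[t-1]}$ is a linear function of the residuals of the visit-$t$ scores after projection on $L_{t-1}$. Thus $\ell_t-\ell_{t-1}\perp L_{t-1}$. It follows that $M_m-M_t\perp L_t$, as required.

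**Fixed mechanisms.** Suppose $B(\mathcal S)>0$, and choose $h$ with $b(h)\ne0$. The mean of $\ell_D$ under $\lambda_t(1+\varepsilon h_t)$ is $\varepsilon b(h)+O(\varepsilon^2)$, which is nonzero for all small $\varepsilon\neq0$. For non-random matrices, $\boldsymbol S_n(\boldsymbol\theta_0)$ then has a nonzero limit. Since $\boldsymbol S_n$ is Lipschitz uniformly in $n$, no sequence of roots converges to $\boldsymbol\theta_0$. ∎

### S5 Proof of Theorem 4

**(i)** We have $L_t\subset\mathcal A_t$, so $B_q\ge B_\infty$. Centred linear splines with knots in $I_s\setminus\{\mathbb EY_s\}$ are dense among the centred square-integrable functions of $Y_s$. By S1, any finite collection of these splines lies in the span of the scores for one finite set $\mathcal S$. This proves the convergence.

**(ii), lower bound.** Consider an interval of length $l$, with coordinate $x$ measured from its midpoint. The polynomial $P(x)=x^2-l^2/12$ is orthogonal to affine functions, and $\int P^2=l^5/180$.

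Also $P=W''$, where $W=(x^2-l^2/4)^2/12\ge0$. Both $W$ and $W'$ vanish at the endpoints, and $\int W=l^5/360$. For $u\in C^2$, two integrations by parts and the mean value theorem give a point $x^*$ of the interval such that

$$\frac{(\int uP)^2}{\int P^2}=\frac{l^5\,u''(x^*)^2}{720}. \tag{14}$$

Fix $H>0$ and any set of at most $q$ levels. By C1, these levels give the same knots for every $Z_s$. Partition $[-H,H]$ at these knots, and add points so that every cell has length at most $q^{-1/2}$. There are $N\le q+2H\sqrt q+2$ cells, with lengths $l_1,\dots,l_N$. Their products partition $[-H,H]^m$ into boxes, and every $\ell\in L_t$ is affine on each box.

On the box with sides indexed by $j_1,\dots,j_m$, take the polynomial $P$ of each coordinate. Under Lebesgue measure, each of these is orthogonal to affine functions and to functions of any other coordinate. By Bessel's inequality and (14), the average of $(Q_t-\ell)^2$ over the box is at least

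$$\frac1{720}\sum_{s\le t}l_{j_s}^4\,f_{ts}''(x^*_{tsj_s})^2 ,$$

where $x^*_{tsj}$ lies in cell $j$. Multiply by the volume of the box and by the minimum of the joint density on it. Summing over boxes and over $t$ gives

$$B(\mathcal S)^2\ge\frac1{720}\sum_{j=1}^Nl_j^5\,w_j,\qquad w_j\ge0,\qquad w_j=w_H(z_j)+o(1).$$

Here $z_j$ is the midpoint of cell $j$, and

$$w_H(z)=\sum_{s\le t<m}f_{ts}''(z)^2\,p_{s,H}(z),$$

where $p_{s,H}$ is the joint density integrated over $[-H,H]$ in every coordinate except the $s$-th. By uniform continuity on the cube, the $o(1)$ term is uniform in $j$ and in $\mathcal S$.

Hölder's inequality gives $\sum_jl_j^5w_j\ge N^{-4}(\sum_jl_jw_j^{1/5})^5$. Therefore

$$\liminf_{q\to\infty} q^4B_q^2\ge\frac1{720}\Big(\int_{-H}^Hw_H^{1/5}\Big)^5 .$$

As $H\to\infty$, $w_H\uparrow w$ almost everywhere. Monotone convergence gives the lower bound in (6).

**(ii), upper bound.** Put $a=1+\nu/4$. By C1 and C2, $\int w(z)(1+|z|)^{4a}dz<\infty$. Since $a>1$, Hölder's inequality gives $\int w^{1/5}<\infty$.

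Let $\zeta$ be a continuous positive probability density, proportional to $(1+|z|)^{-a}$ for large $|z|$. Let $\Gamma$ be its distribution function. Put $N=q-1$, and place knots at $\Gamma^{-1}(j/N)$ for $j=1,\dots,N-1$. Together with $\tau$ and $1/2$, they use at most $q$ levels. A knot at $\mathbb EZ_1$ can be moved by an arbitrarily small amount. This does not affect the bound on the infimum $B_q$, because $(Z_s-k)_+$ is continuous in $k$ in $L^2$.

Let $\mathcal I$ denote linear interpolation at the knots, extended by constants beyond the extreme knots. Define

$$e_{ts}=f_{ts}-\mathcal I\Big(f_{ts}-\frac{f_{ts}''}{12N^2\zeta^2}\Big).$$

By S1, the centred sum over $s$ of these interpolants lies in $L_t$. Since $Q_t$ is centred, centring cannot increase the error. Thus

$$\operatorname{dist}(Q_t,L_t)\le\Big\|\sum_{s\le t}e_{ts}(Z_s)\Big\|.$$

We first bound $e_{ts}$. On the whole line, $\zeta\asymp(1+|z|)^{-a}$ and $\min(\Gamma,1-\Gamma)\asymp(1+|z|)^{1-a}$. On a bounded cell, $\min(\Gamma,1-\Gamma)$ varies by a factor of at most two. So $1+|z|$ varies by a bounded factor there, and the cell has length at most $C(1+|z|)^a/N$ for any of its points $z$.

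On the two unbounded cells, $\min(\Gamma,1-\Gamma)\le1/N$, which gives $1+|z|\le C(1+|z|)^a/N$. For large $N$, the interpolation error of $f_{ts}$ on these cells is at most $C(1+|z|)^2$. Since $f_{ts}''$ is bounded, both cases give

$$N^2|e_{ts}(z)|\le C(1+|z|)^{2a}. \tag{15}$$

The right side is square-integrable under $f$.

Let $\beta$ be the function of period one that equals $x^2-x+1/6$ on $[0,1]$. It has mean zero and mean square $1/180$. Taylor's formula gives, uniformly on compact sets,

$$N^2e_{ts}(z)=\frac{f_{ts}''(z)}{2\zeta(z)^2}\,\beta\{N\Gamma(z)\}+o(1).$$

By (15), the remainder also tends to zero in $L^2(f)$.

We now use Fejér's lemma: if $k$ is integrable on $\mathbb R^d$ and $u$ is bounded and of period one in each coordinate, then $\int k(x)u(Nx)\,dx\to\int k\cdot\int_{[0,1]^d}u$. The variables $\Gamma(Z_s)$ have a joint density. So the cross products between different coordinates tend to zero, and

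$$\limsup_{q\to\infty} q^4B_q^2\le\frac1{720}\int\frac{w}{\zeta^4}.$$

Finally, take $\zeta$ proportional to $\chi_Hw^{1/5}+\eta(1+|z|)^{-a}$. Here $\eta>0$, and $\chi_H$ is a continuous, compactly supported function with values in $[0,1]$ that equals one on $[-H,H]$. Dominated convergence as $H\to\infty$ shows that

$$\inf_\zeta\int\frac w{\zeta^4}\le\Big\{\int w^{1/5}+\eta\int(1+|z|)^{-a}\Big\}^4\int w^{1/5}.$$

Letting $\eta\to0$ completes the proof. ∎

### S6 Proof of Theorem 5

Put $\boldsymbol Z=\boldsymbol Y-\mathbb E\boldsymbol Y$ and $H_k=\mathrm{He}_k/\sqrt{k!}$. The function $z\mapsto g_\tau(z-z_\tau)$ has Gaussian mean zero, mean slope $c$, and second derivative $(2\tau-1)\delta_{z_\tau}$. Gaussian integration by parts therefore gives

$$G_{m\tau}/c=\sum_{k\ge1}\gamma_kH_k(Z_m),\qquad\gamma_k^2=\omega_k.$$

In particular $K(1)<\infty$ and $\omega_2>0$. We use the identity $\mathbb E\{H_j(X)H_k(X')\}=\mathbb 1(j=k)\,r^k$, valid for jointly standard normal variables with correlation $r$.

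**(i)** Let $\boldsymbol b_t=\boldsymbol R_{[t]}^{-1}\boldsymbol r_t$. Then

$$\mathbb E\{H_k(Z_m)\mid\mathcal F_t\}=v_t^{k/2}H_k(\boldsymbol b_t^{\mathsf T}\boldsymbol Z_{[t]}/\sqrt{v_t}),$$

read as zero if $v_t=0$. Its squared norm is $v_t^k$.

The space $\mathcal A_t$ is the orthogonal sum over $k\ge1$ of the spaces $\operatorname{span}\{H_k(Z_s):s\le t\}$. The generators of the $k$-th space have Gram matrix $\boldsymbol R_{[t]}^{\circ k}$, and their inner products with $H_k(Z_m)$ form the vector $\boldsymbol r_t^{\circ k}$. Projecting one degree at a time gives (7). The term $k=1$ is zero.

If $\boldsymbol b_t$ has at most one nonzero entry, $Q_t$ depends on at most one coordinate and belongs to $\mathcal A_t$. Otherwise $(\boldsymbol b_t^{\mathsf T}\boldsymbol Z_{[t]})^2$ contains a cross product. Since $\boldsymbol Z$ has full support, the term $k=2$ in (7) is then positive.

**(ii)** Condition C1 holds, and $Q_t=f_{tt}(Z_t)$ by the Markov property. With $r=\rho^{m-t}$,

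$$f_{tt}''(z)=\frac{(2\tau-1)\,r^2}{c\sqrt{1-r^2}}\ \varphi\Big(\frac{z_\tau-rz}{\sqrt{1-r^2}}\Big).$$

This function is bounded, continuous and nonzero, so Theorem 4(ii) applies and the limit is positive. For $m=2$, completing the square gives

$$w(z)=\frac{(2\tau-1)^2\rho^4}{c^2(1-\rho^2)(2\pi)^{3/2}}\exp\Big\{-\frac{z_\tau^2}{1+\rho^2}-\frac{1+\rho^2}{2(1-\rho^2)}\Big(z-\frac{2\rho z_\tau}{1+\rho^2}\Big)^2\Big\}.$$

Integrating its fifth root and substituting in (6) gives (8).

**(iii)** Every entry of $\boldsymbol b_t$ equals $\rho/\{1+(t-1)\rho\}$. So $B_\infty>0$ for $m\ge3$, by (i).

For $x\in(0,1)$, put $\eta_t(x)=tx^2/\{1+(t-1)x\}$. Then

$$0\le t\{x-\eta_t(x)\}\le1-x,\qquad t\{x-\eta_t(x)\}\to1-x\quad(t\to\infty). \tag{16}$$

We have $v_t=\eta_t(\rho)$ and $\|Q_t\|^2=K(v_t)$. By (16),

$$t\{K(\rho)-\|Q_t\|^2\}\to(1-\rho)K'(\rho).$$

The projection of $Q_t$ on $\mathcal A_t$ has squared norm $\sum_k\omega_k\eta_t(\rho^k)$. By (16) and dominated convergence,

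$$t\Big\{K(\rho)-\sum_k\omega_k\eta_t(\rho^k)\Big\}\to K(1)-K(\rho).$$

Now take $\mathcal S=\{\tau\}$. The variables $G_{s\tau}/c$ are exchangeable, with variance $K(1)$ and correlation $\alpha=K(\rho)/K(1)$. The projection of $Q_t$ on $L_t$ therefore has squared norm $K(1)\eta_t(\alpha)$. By (16) again,

$$t\{K(\rho)-K(1)\eta_t(\alpha)\}\to K(1)-K(\rho).$$

Subtracting the first limit from each of the other two shows that $t\operatorname{dist}(Q_t,\mathcal A_t)^2$ and $t\operatorname{dist}(Q_t,L_t)^2$ both tend to $\kappa$. Since $\omega_2>0$, the function $K$ is strictly convex on $[0,1]$, so $\kappa>0$. Neither distance depends on $m$. Summing over $t<m$ gives $B_1^2\sim B_\infty^2\sim\kappa\log m$. ∎
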